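\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\mep}{mep}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\ELB}{\mathrm{ELB}}
\newcommand{\UMM}{\mathrm{UMM}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{Testing exchangeability against Markov alternatives with two coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk studied the optimal e-variable for testing the exchangeability
  of a binary sequence against the uniform mixture of Markov chains.
  He showed how to compute it in linear time and found its asymptotic e-power.
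  This note gives short proofs of both results,
  based on generating the data with two coins.
  The normalizing constant of the e-variable is found
  by comparing two independent uniformly distributed integers,
  with no need to count sequences or to sum over Markov types.
  The asymptotic e-power follows from the law of large numbers for the two coins.
  An appendix compares the resulting formula with Vovk's algorithm.
\end{abstract}

\section{Introduction}

The uniformly mixed Markov (UMM) e-variable was introduced by Vovk \cite{Vovk:2023}
as a measure of evidence against the exchangeability of $N$ binary observations.
His paper has two main results:
the UMM e-variable can be computed in time $O(N)$
\cite[Sect.~4, Algorithm~1]{Vovk:2023},
and its e-power per observation converges to an explicit constant, about $0.083$
\cite[Proposition~5.1]{Vovk:2023}.
We will prove both from the definitions,
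which are collected in Sect.~\ref{sec:testing}.
(All references to \cite{Vovk:2023} are to the arXiv version;
I have not seen the full text of the journal version.)

The difficulty in the first result is to find the distribution
of the number of 1s under the alternative.
In \cite{Vovk:2023} the sequences with given transition counts
are enumerated by the BEST and Matrix-Tree theorems,
and their probabilities are added up in four cases,
according to the first and last bits.
The graph theory could be replaced by counting runs,
as is done for a fixed Markov chain in \cite{Gabriel:1959,Shah:2025},
but the enumeration and the four sums would remain.
In Sect.~\ref{sec:formula} all of these steps are replaced
by one identity between events, \eqref{eq:race},
and the answer comes out in closed form.

This argument combines three old ideas.
Giving each state of a Markov chain its own IID sequence of successors,
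as we do in Sect.~\ref{sec:coins},
is a standard device; see, e.g., Billingsley \cite{Billingsley:1961}.
Expressing the time spent in one of two alternating states
by a comparison of two independent processes
is the method of Tak\'acs \cite{Takacs:1957,Takacs:1974}.
And the number of heads of a coin with a uniformly distributed bias
is itself uniformly distributed, as Bayes \cite{Bayes:1763} showed.
I have not seen this combination, or the closed form, stated before.

The second result is proved in Sect.~\ref{sec:e-power},
independently of the first.
The proof in \cite{Vovk:2023} estimates three expectations separately,
using an auxiliary four-state chain and Stirling's formula;
it leaves aside degenerate counts
and states the values of two double integrals without derivation.
We take a single almost sure limit of bounded random variables,
so that neither rates of convergence nor degenerate counts need attention,
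and then evaluate one integral by hand.
The closest earlier work for this step is by Ramdas et al.\
\cite[Theorem~7]{Ramdas/etal:2022},
who found the same pathwise limit for a related statistic based on Jeffreys priors.
We derive the limit directly and do not use their theorem.

Section~\ref{sec:conclusion} discusses the scope of the method.
Appendix~\ref{app:comparison}, which is not needed for the proofs,
checks our formula against Vovk's algorithm
and corrects an auxiliary bound in \cite{Vovk:2023}.

\section{Exchangeability e-variables and their e-power}
\label{sec:testing}

The terminology is that of \cite{Vovk:2023}.
For a horizon $N>1$ and a data sequence
$\omega=(z_1,\dots,z_N)\in\Omega:=\{0,1\}^N$,
let $N_0$ and $N_1$ count the 0s and 1s in $\omega$.
A function $E:\Omega\to[0,\infty)$ is an \emph{exchangeability e-variable}
if, for each $k\in\{0,\dots,N\}$,
its arithmetic mean $\bar E_k$ over the set $\{N_1=k\}$ does not exceed 1.
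Its \emph{e-power} under a probability measure $Q$ on $\Omega$
is $\ep_Q(E):=\int\ln E\d Q$,
and $\mep(Q)$ is the supremum of $\ep_Q(E)$ over all such $E$.

From now on $Q$ is the \emph{UMM alternative}:
two parameters $p,q$ are drawn independently and uniformly from $(0,1)$,
and the data form a Markov chain that starts from a fair bit,
moves from 0 to 1 with probability $p$,
and moves from 1 to 0 with probability $q$.
Write
\[
  w(k):=Q(N_1=k),
  \qquad
  h(x):=-x\ln x-(1-x)\ln(1-x),
\]
with $h(0):=h(1):=0$.
The \emph{lower benchmark}, the \emph{exchangeability lower benchmark},
and the \emph{UMM e-variable} are, respectively,
\begin{equation}\label{eq:definitions}
  \LB:=e^{Nh(N_1/N)}Q(\{\omega\}),
  \quad
  \ELB:=\binom{N}{N_1}Q(\{\omega\}),
  \quad
  \UMM:=\frac{\ELB}{w(N_1)}.
\end{equation}
The optimality of $\UMM$ \cite[Lemma~3.2]{Vovk:2023}
is the usual property of likelihood ratios,
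and we include the standard argument.

\begin{lemma}\label{lem:optimal}
  $\UMM$ is an exchangeability e-variable, and $\ep_Q(\UMM)=\mep(Q)$.
\end{lemma}

\begin{proof}
  The mean of $\UMM$ over each set $\{N_1=k\}$ is 1.
  For any exchangeability e-variable $E$,
  the inequality $\ln x\le x-1$ gives
  \[
    \ep_Q(E)-\ep_Q(\UMM)
    \le
    \int\frac{E}{\UMM}\d Q-1
    =
    \sum_{k=0}^N w(k)\bar E_k-1
    \le
    0.
    \qedhere
  \]
\end{proof}

\section{The UMM alternative as two coins}
\label{sec:coins}

Draw $p$, $q$, and the fair bit $z_1$ independently.
Take two coins, coin 0 with probability of heads $p$
and coin 1 with probability of heads $q$,
and toss each of them infinitely many times.
Define $z_2,z_3,\dots$ by the following rule:
\begin{quote}
  the $n$th occurrence of the bit $i$ is followed by $1-i$
  if the $n$th toss of coin $i$ is heads, and by $i$ otherwise.
\end{quote}
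Almost surely each coin shows heads infinitely often,
and so both bits occur infinitely often.
Let $X_n$ and $Y_n$ be the numbers of heads in the first $n$ tosses
of coins 0 and 1, respectively.
Since $p$ and $q$ are independent,
the sequences $(X_n)$ and $(Y_n)$ and the bit $z_1$ are independent
even without conditioning on $p$ and $q$.

Every step uses a fresh toss, and so $(z_1,\dots,z_N)$ is distributed as $Q$.
Explicitly, let $N_{ij}$ be the number of $n<N$ with $(z_n,z_{n+1})=(i,j)$,
and set $N_{i*}:=N_{i0}+N_{i1}$.
Prescribing $\omega$ means prescribing $z_1$
and the first $N_{i*}$ tosses of each coin $i$,
of which $N_{i,1-i}$ are heads.
The beta integral
\begin{equation}\label{eq:Bayes}
  \int_0^1\binom nk x^k(1-x)^{n-k}\d x=\frac{1}{n+1},
  \qquad
  0\le k\le n,
\end{equation}
therefore gives
\begin{equation}\label{eq:Q}
  \frac{1}{Q(\{\omega\})}
  =
  2\,(N_{0*}+1)\binom{N_{0*}}{N_{01}}\,(N_{1*}+1)\binom{N_{1*}}{N_{10}}.
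\end{equation}
It also says that each of $X_n$ and $Y_n$ is uniformly distributed on $\{0,\dots,n\}$.

\section{An explicit formula for the UMM e-variable}
\label{sec:formula}

In view of \eqref{eq:Q},
the only unknown quantity in \eqref{eq:definitions} is $w(N_1)$.

\begin{proposition}\label{prop:formula}
  For every data sequence, with $M:=\max(N_0,N_1)$,
  \begin{equation}\label{eq:formula}
    \frac{\UMM}{\ELB}
    =
    \frac{1}{w(N_1)}
    =
    \begin{cases}
      2M(M+1)/(N+1) & \text{if $N_0\ne N_1$}\\
      M+1 & \text{if $N_0=N_1$}.
    \end{cases}
  \end{equation}
  In particular, $\UMM$ can be computed in $O(N)$ arithmetic operations.
\end{proposition}

\begin{proof}
  Let $a\ge b\ge0$ be integers with $a+b+1=N$.
  The first $N$ bits contain exactly one of the $(a+1)$th 0 and the $(b+1)$th 1,
  namely the one that comes first.
  So $N_1\le b$ if and only if the 0 comes first.
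  A run of equal bits ends precisely when its coin shows heads;
  hence this 0 lies in the $(X_a+1)$th run of 0s,
  and this 1 lies in the $(Y_b+1)$th run of 1s.
  Runs alternate, and so the 0 comes first if and only if
  $X_a<Y_b$, or $X_a=Y_b$ and $z_1=0$.
  Thus, almost surely,
  \begin{equation}\label{eq:race}
    N_1\le b
    \quad\Longleftrightarrow\quad
    X_a\le Y_b-z_1.
  \end{equation}
  Given $Y_b$ and $z_1$, the right-hand side holds
  for $Y_b-z_1+1$ of the $a+1$ equally likely values of $X_a$
  (as $-1\le Y_b-z_1\le a$).
  Since $\E Y_b=b/2$ and $\E z_1=1/2$,
  \begin{equation}\label{eq:cdf}
    Q(N_1\le b)
    =
    \frac{\E(Y_b-z_1+1)}{a+1}
    =
    \frac{b+1}{2(N-b)},
    \qquad
    0\le b<N/2.
  \end{equation}
  The last expression is also correct for $b=-1$.
  For $k<N/2$, subtraction gives
  \[
    w(k)
    =
    \frac{k+1}{2(N-k)}-\frac{k}{2(N-k+1)}
    =
    \frac{N+1}{2(N-k)(N-k+1)},
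  \]
  and $w(N-k)=w(k)$ by the symmetry between 0 and 1.
  If $N=2M$, the remaining mass is
  $w(M)=1-2Q(N_1\le M-1)=1/(M+1)$.
  This proves \eqref{eq:formula}.

  To compute $\UMM$ from \eqref{eq:definitions}, \eqref{eq:Q}, and \eqref{eq:formula},
  we need one pass through the data and the factorials up to $N!$.
\end{proof}

The following corollary sharpens the bounds $1\le\UMM/\ELB\le2N$
of \cite[Proposition~5.2]{Vovk:2023}.

\begin{corollary}\label{cor:bounds}
  For every data sequence, $M+1\le\UMM/\ELB\le2M$.
\end{corollary}

\begin{proof}
  If $N_0\ne N_1$, use $M+1\le N+1\le2M$ in \eqref{eq:formula}.
  Otherwise, use $M\ge1$.
\end{proof}

\section{Asymptotic e-power under the UMM alternative}
\label{sec:e-power}

We now turn to the second result, \cite[Proposition~5.1]{Vovk:2023}.

\begin{proposition}\label{prop:ep}
  For each $E\in\{\UMM,\ELB,\LB\}$,
  \[
    \lim_{N\to\infty}\frac{\mep(Q)}{N}
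    =
    \lim_{N\to\infty}\frac{\ep_Q(E)}{N}
    =
    \frac83\ln2+\frac23\ln^22-\frac{7}{36}\pi^2-\frac16.
  \]
\end{proposition}

\begin{proof}
  The difference $\ep_Q(\UMM)-\ep_Q(\ELB)=-\sum_kw(k)\ln w(k)$
  is the entropy of $N_1$, which lies between 0 and $\ln(N+1)$.
  By this and Lemma~\ref{lem:optimal},
  it is enough to consider $E\in\{\ELB,\LB\}$.

  The maximum of the integrand in \eqref{eq:Bayes} is $\binom nk e^{-nh(k/n)}$,
  where $nh(k/n):=0$ for $n=0$.
  It is at least the integral and, being a probability, at most 1.
  This gives the familiar bounds $0\le nh(k/n)-\ln\binom nk\le\ln(n+1)$.
  Substituting them into \eqref{eq:definitions} and \eqref{eq:Q},
  we obtain, uniformly over all data sequences,
  \begin{equation}\label{eq:pathwise}
    \ln E
    =
    Nh\Bigl(\frac{N_1}{N}\Bigr)
    -N_{0*}h\Bigl(\frac{N_{01}}{N_{0*}}\Bigr)
    -N_{1*}h\Bigl(\frac{N_{10}}{N_{1*}}\Bigr)
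    +O(\ln N).
  \end{equation}
  In particular, $\lvert\ln E\rvert/N$ is bounded by an absolute constant.

  The ratios $N_{01}/N_{0*}$ and $N_{10}/N_{1*}$
  are the frequencies of heads in ever longer initial segments
  of the two sequences of tosses.
  By the strong law of large numbers (applied given $p$ and $q$),
  they converge almost surely to $p$ and $q$.
  Transitions $01$ and $10$ alternate, so $\lvert N_{01}-N_{10}\rvert\le1$,
  and hence $pN_{0*}=qN_{1*}+o(N)$.
  As $N_{0*}+N_{1*}=N-1$ and $\lvert N_1-N_{1*}\rvert\le1$,
  both $N_{1*}/N$ and $N_1/N$ converge to $p/(p+q)$.
  Therefore, almost surely,
  \begin{equation}\label{eq:J}
    \frac{\ln E}{N}
    \to
    J(p,q)
    :=
    h\Bigl(\frac{p}{p+q}\Bigr)-\frac{qh(p)+ph(q)}{p+q},
  \end{equation}
  and $\ep_Q(E)/N\to\E J(p,q)$ by bounded convergence.

  What is left is calculus.
  Both sides of
  \[
    G(t)
    :=
    \int_0^t2xh(x)\d x
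    =
    \frac t3+\frac{t^2}{6}-\frac23t^3\ln t+\frac13(1-t)^2(1+2t)\ln(1-t)
  \]
  have the same derivative and vanish at 0; note that $G(1)=1/2$.
  Since $J$ is symmetric, we may integrate over $p<q$ and double the result.
  Putting $p=tq$,
  \[
    \E J(p,q)
    =
    \int_0^1\!\!\int_0^1 2qJ(tq,q)\d q\d t
    =
    \int_0^1
    \left(
      \ln(1+t)-\frac{t\ln t+G(t)/t^2+t/2}{1+t}
    \right)
    \d t.
  \]
  By the partial fraction expansion
  $\frac{(1-t)^2(1+2t)}{t^2(1+t)}=2+\frac{1}{t^2}-\frac1t-\frac{4}{1+t}$,
  three times the last integrand is
  \begin{multline*}
    3\ln(1+t)-\ln t-2\ln(1-t)-\frac{t+\ln(1-t)}{t^2}+\frac{2}{1+t}-\frac32\\
    +\frac{\ln t}{1+t}+\frac{\ln(1-t)}{t}+\frac{4\ln(1-t)}{1+t}.
  \end{multline*}
  Term by term, the first line integrates over $(0,1)$ to
  \[
    (6\ln2-3)+1+2+1+2\ln2-\frac32=8\ln2-\frac12,
  \]
  the fourth term being $\sum_{n\ge2}t^{n-2}/n$.
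  For the second line, expansion into power series gives
  Euler's classical values of the dilogarithm \cite[Chap.~1]{Lewin:1981}:
  \begin{align*}
    \int_0^1\frac{\ln t}{1+t}\d t
    &=\sum_{n\ge1}\frac{(-1)^n}{n^2}=-\frac{\pi^2}{12},\\
    \int_0^1\frac{\ln(1-t)}{t}\d t
    &=-\sum_{n\ge1}\frac{1}{n^2}=-\frac{\pi^2}{6},\\
    \int_0^1\frac{\ln(1-t)}{1+t}\d t
    &=\int_0^1\frac{\ln s}{2-s}\d s
    =-\sum_{n\ge1}\frac{1}{2^nn^2}=\frac{\ln^22}{2}-\frac{\pi^2}{12}.
  \end{align*}
  Altogether,
  $3\,\E J(p,q)=8\ln2-\frac12+2\ln^22-\frac{7}{12}\pi^2$,
  as required.
\end{proof}

\begin{remark}
  By Corollary~\ref{cor:bounds}, \eqref{eq:J} holds for $E=\UMM$ as well.
  The limit $J(p,q)$ is the mutual information
  between adjacent bits of the stationary chain.
  It is random, which accounts for the wide spread of $\ln\UMM$
  in the simulations of \cite[Sect.~6]{Vovk:2023}.
\end{remark}

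\section{Conclusion}
\label{sec:conclusion}

The two coins have given us the UMM e-variable through the law of their numbers of heads,
and its asymptotic e-power through their limiting frequencies of heads.
The equivalence \eqref{eq:race} does not depend on the prior.
For other independent beta priors, such as those in \cite{Ramdas/etal:2022},
it reduces the normalizing constant
to a comparison of two independent beta-binomial variables.

The binary observation space, on the other hand, is essential,
since we rely on the alternation of runs.
The graph-theoretic tools of \cite{Vovk:2023} apply to any finite observation space,
and our argument does not answer the question raised there
about the complexity of computing the UMM e-variable in that generality.

\begin{thebibliography}{9}

\bibitem{Bayes:1763}
Thomas Bayes.
An essay towards solving a problem in the doctrine of chances.
\emph{Philosophical Transactions of the Royal Society of London}, 53:370--418, 1763.

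\bibitem{Billingsley:1961}
Patrick Billingsley.
Statistical methods in Markov chains.
\emph{Annals of Mathematical Statistics}, 32:12--40, 1961.

\bibitem{Gabriel:1959}
K.~Ruben Gabriel.
The distribution of the number of successes in a sequence of dependent trials.
\emph{Biometrika}, 46:454--460, 1959.

\bibitem{Lewin:1981}
Leonard Lewin.
\emph{Polylogarithms and Associated Functions}.
North-Holland, New York, 1981.

\bibitem{Ramdas/etal:2022}
Aaditya Ramdas, Johannes Ruf, Martin Larsson, and Wouter~M. Koolen.
Testing exchangeability: Fork-convexity, supermartingales and e-processes.
\emph{International Journal of Approximate Reasoning}, 141:83--109, 2022.
Numbering as in arXiv:2102.00630.

\bibitem{Shah:2025}
Mohammad Taha Shah.
A note on exact state visit probabilities in two-state Markov chains.
Technical Report arXiv:2502.03073, February 2025.

\bibitem{Takacs:1957}
Lajos Tak\'acs.
On certain sojourn time problems in the theory of stochastic processes.
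\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 8:169--191, 1957.

\bibitem{Takacs:1974}
Lajos Tak\'acs.
Sojourn time problems.
\emph{Annals of Probability}, 2:420--431, 1974.

\bibitem{Vovk:2023}
Vladimir Vovk.
Testing exchangeability in the batch mode with e-values and Markov alternatives.
Technical Report arXiv:2305.05284, May 2023.
Journal version: \emph{Machine Learning}, 2025.

\end{thebibliography}

\appendix
\section{Comparison with Vovk's algorithm and bounds}
\label{app:comparison}

\subsection*{The algorithm}

The closed form \eqref{eq:formula} is implicit in \cite[Algorithm~1]{Vovk:2023},
and extracting it gives an independent check of Proposition~\ref{prop:formula}.
For a constant sequence that algorithm returns 1,
in agreement with $\ELB=1/(2N)$ and $M=N$.
For any other sequence it divides $2\,\ELB$ by a sum of four terms.
(We read the misprinted denominator in its line~5 as $(N_{0*}+1)!\,(N_{1*}+1)!$.)
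If $M=N_0>N_1\ge1$, these terms simplify to
\[
  \frac{1}{2M}+\frac{N_1+1}{2M(M+1)}+\frac{1}{2M}+\frac{N_1-1}{2M(M+1)}
  =
  \frac{N+1}{M(M+1)},
\]
and the case $N_1>N_0\ge1$ is symmetric.
If $N_0=N_1=M$, they simplify to
\[
  \frac{M-1}{2M(M+1)}+\frac{1}{2M}+\frac{1}{2M}+\frac{M-1}{2M(M+1)}
  =
  \frac{2}{M+1}.
\]
In each case the sum is $2w(N_1)$.
So Proposition~\ref{prop:formula} also proves the correctness of that algorithm.

\subsection*{The bounds}

Besides the bound $2N$, \cite[Proposition~5.2]{Vovk:2023} asserts
that $\UMM/\ELB\le N$ for all non-constant sequences.
This part is not correct.
For $N_1=1$ and $N\ge4$, \eqref{eq:formula} gives the ratio $2N(N-1)/(N+1)>N$.
For $N=4$ this can be seen directly from \eqref{eq:Q}:
the sequences $0001$, $0010$, and $0100$ have probability $1/24$ each,
and $1000$ has probability $1/12$,
so that $1/w(1)=24/5$.
The slip is in \cite[(18)]{Vovk:2023},
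where the probability of $K$ 1s followed by $N-K$ 0s
should be $1/(2K(K+1)(N-K))$ rather than $1/(2K)$.
It affects neither of the two main results.

\end{document}
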